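# Counting Monotone Classifications on Incomplete Matrix Orders: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider binary classification with two attributes, where the class label is known to be increasing in both. To choose its next query, generalized binary search must know, for each data point, how many monotone classifications give that point the lower label. Soons and Feelders showed that three recursions produce all these counts in $O(mn)$ arithmetic operations, for any set of points in an $m\times n$ matrix. We give a short, self-contained proof of their theorem. A classification is encoded by an antichain, which is a sequence of cells running down and to the right. The first two recursions then count the sequences that start or end at a given cell, and the third comes from cutting a sequence between two columns.

**Keywords:** Active learning, monotone classification, lower sets, antichains.

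## 1 Introduction

When a class label is known to increase with the attributes, one label can settle many others. For example, a student who does at least as well on both parts of an exam as someone who passed must pass too. An active learner can use this to save queries. Generalized binary search (GBS), analyzed by Dasgupta [1], asks for the label of the point that splits the remaining monotone classifications most evenly. Finding this point leads to the problem of counting the lower sets of a partial order, which is #P-complete in general [5].

Soons and Feelders [7] solved the problem for two attributes. Their algorithm finds the total number of lower sets, and also the number containing each point, with a constant number of operations per cell of a matrix. Its correctness is their main theoretical result (Propositions 1–3 of [7]).

Their proof compares lower sets of different regions of the matrix. A lower set of one region need not be a lower set of a larger region, so each comparison needs its own correspondence, which adds or removes forced cells. One argument treats a union of two rectangles, and another restores the missing corner. A third uses four regions, two partitions and a further bijection.

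We prove the same recursions by working with antichains. This brings two simplifications:

1. An antichain of a region remains an antichain in every larger region. The difference of two neighboring table entries therefore simply counts a set difference. One standard bijection replaces all the correspondences above.
2. The recursion for the individual points becomes a single product: the number of ways to begin an antichain, times the number of ways to continue it.

The use of antichains for the *total* count is not new. Dynamic programming over the lower sets of a 2-dimensional order goes back to Steiner [8]. The shortest arguments we know for the total are those of Felsner and Massow [3, Lemma 20] and, in greater generality, Dyer and Müller [2, Theorem 5]. They list an antichain in a fixed order and recurse on an end element, and we borrow this idea. Those results do not give the counts for the individual points. Applying them once per point takes up to $O(N^3)$ operations for $N$ points, whereas $mn\le N^2$ once empty rows and columns are deleted.

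Our contribution is the observation that the individual counts follow from one cut of the same sequences. Multiplying the counts on the two sides of a cut is the familiar forward–backward principle (see for example [6]). The existence of points that split the lower sets fairly evenly was proved by Linial and Saks [4]. The associated search problem in dimension 2 is the subject of Steiner [9], whose text we have not been able to consult. Our proof does not rely on any of the cited results.

Section 2 fixes notation, and section 3 states the theorem and illustrates the idea. The complete proof is in Appendix A.

## 2 Preliminaries

Consider an $m\times n$ matrix with rows numbered from bottom to top and columns from left to right. Its cells are ordered by

$$(i,j)\preceq(k,l)\iff i\le k\text{ and }j\le l.$$

An *incomplete matrix order* is an arbitrary set $X$ of cells with this order. The cells in $X$ are *observed* and the others are *empty*. For any cell, observed or not, we write

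$$\downarrow(i,j)=\{x\in X: x\preceq(i,j)\}.$$

Let $S\subseteq X$. A *lower set* of $S$ is a set $L\subseteq S$ such that $x\in L$, $y\in S$ and $y\preceq x$ imply $y\in L$. An *antichain* of $S$ is a subset in which no two distinct cells are comparable. The empty set is both. A monotone classification of $X$ with labels 1 and 2 amounts to a lower set of $X$, namely the set of points with label 1.

Each cell determines a block extending down and to the right, and a block extending up and to the left:

$$B_{i,j}=\{(k,l)\in X: k\le i,\ l\ge j\},\qquad B'_{i,j}=\{(k,l)\in X: k\ge i,\ l\le j\}.$$

The three tables of [7] are defined as follows.

- $D_{i,j}$ is the number of lower sets of $B_{i,j}$.
- $E_{i,j}$ is the number of lower sets of $B'_{i,j}$.
- $C_{i,j}$ is the number of lower sets of $X$ that contain $\downarrow(i,j)$.

The total number of lower sets of $X$ is $D_{m,1}$. For an observed cell, $C_{i,j}$ is the number of them that contain the cell. An empty block has one lower set, so the boundary values are

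$$D_{0,j}=D_{i,n+1}=E_{m+1,j}=E_{i,0}=1.$$

## 3 Counting Lower Sets

### 3.1 The Recursions

**Theorem (Soons and Feelders [7]).** *Let $X$ be any incomplete $m\times n$ matrix order. Put $\varepsilon_{i,j}=1$ if $(i,j)$ is empty and $\varepsilon_{i,j}=0$ if it is observed. Then for every cell $(i,j)$,*

$$D_{i,j}=D_{i-1,j}+D_{i,j+1}-\varepsilon_{i,j}\,D_{i-1,j+1},\tag{1}$$

$$E_{i,j}=E_{i+1,j}+E_{i,j-1}-\varepsilon_{i,j}\,E_{i+1,j-1},\tag{2}$$

$$C_{i,j}=\begin{cases}D_{m,j+1}&\text{if } i=m,\\ C_{i+1,j}+(E_{i+1,j}-E_{i+2,j})\,D_{i,j+1}&\text{if } i<m.\end{cases}\tag{3}$$

*Consequently the three tables, and the GBS query point, can be computed in $O(mn)$ arithmetic operations.*

To obtain the last statement from the recursions, fill $D$ from the bottom right, $E$ from the top left, and then $C$ from the top row down. Each entry costs at most three operations. One more pass finds the GBS query point for the uniform prior, which is an observed cell minimizing $|2C_{i,j}-D_{m,1}|$.

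### 3.2 An Example

Table 1 shows the order used as an example in [7].

| | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| **4** | | ● | ● | |
| **3** | | | ● | ● |
| **2** | ● | | ● | ● |
| **1** | ● | ● | ● | |

Table 1: An incomplete $4\times4$ matrix order. Dots mark the observed cells.

We record a monotone classification by its minimal points with label 2. These form a sequence running down and to the right, such as $(4,2)(3,3)(2,4)$. Cut the sequence after column 3, and call the left part its *head*. The cell $(2,3)$ has label 1 exactly when the head is empty or ends above row 2. Moreover, the number of ways to continue a head beyond the cut depends only on the row in which it ends. Table 2 groups the heads by this row and finds $C_{2,3}=13$, in agreement with [7]. Each line of the table is one step of recursion (3).

| Last row of head | Heads | Continuations per head | Running total |
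|---|---|---|---|
| none | the empty head | $D_{4,4}=3$ | $C_{4,3}=3$ |
| 4 | $(4,2)$ and $(4,3)$ | $D_{3,4}=3$ | $C_{3,3}=3+2\cdot3=9$ |
| 3 | $(3,3)$ and $(4,2)(3,3)$ | $D_{2,4}=2$ | $C_{2,3}=9+2\cdot2=13$ |

Table 2: Counting by a cut after column 3. The empty continuation is included.

## 4 Conclusion

We have proved the counting theorem of Soons and Feelders for every pattern of empty cells, with the original recursions and running time. The proof uses one standard bijection and the fact that an antichain in a matrix runs down and to the right. It also gives a meaning to the two factors in recursion (3): they count the parts of an antichain on the two sides of a vertical cut.

## Appendix A

Here we prove (1), (2) and (3). A *descending sequence* is a possibly empty sequence of observed cells, each strictly below and strictly to the right of the one before. Two distinct cells are incomparable exactly when one is strictly below and strictly to the right of the other. So the descending sequences are precisely the antichains of $X$, listed from left to right.

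**Proposition 1.** *The numbers $D_{i,j}$, $E_{i,j}$ and $C_{i,j}$ count the descending sequences in $B_{i,j}$, in $B'_{i,j}$ and in $X\setminus\downarrow(i,j)$, respectively.*

*Proof.* Let $S\subseteq X$. Send a lower set $L$ of $S$ to the set $A$ of minimal elements of $S\setminus L$. This is a bijection onto the antichains of $S$, with inverse

$$A\mapsto\{x\in S:\text{ no }a\in A\text{ satisfies }a\preceq x\}.$$

Taking $S$ to be a block proves the claims for $D$ and $E$. For $S=X$, the set $L$ contains $\downarrow(i,j)$ if and only if $A$ avoids $\downarrow(i,j)$. Indeed, $A$ is disjoint from $L$, and if some $x\in\downarrow(i,j)$ is missing from $L$, then some $a\in A$ satisfies $a\preceq x\preceq(i,j)$. □

**Proposition 2.** *Recursions (1) and (2) hold.*

*Proof.* A nonempty descending sequence lies in $B_{i,j}$ if and only if its first cell does. So $D_{i,j}-D_{i-1,j}$ counts the sequences that start in row $i$ at a column $\ge j$, and

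$$(D_{i,j}-D_{i-1,j})-(D_{i,j+1}-D_{i-1,j+1})$$

counts those that start at $(i,j)$. If this cell is empty there are none. If it is observed there are $D_{i-1,j+1}$, because what follows it is an arbitrary descending sequence in $B_{i-1,j+1}$. This is (1).

A half turn of the matrix preserves antichains and exchanges the two kinds of block, so (2) follows from (1). □

**Proposition 3.** *Recursion (3) holds.*

*Proof.* Fix $j$, and call the part of a descending sequence in columns $\le j$ its head. A sequence avoids $\downarrow(i,j)$ if and only if its head is empty or ends above row $i$. For $i=m$ the head must be empty, which gives $C_{m,j}=D_{m,j+1}$.

For $i<m$, it follows that $C_{i,j}-C_{i+1,j}$ counts the sequences whose head ends in row $i+1$. Such a head is a descending sequence that lies in $B'_{i+1,j}$ but not in $B'_{i+2,j}$, so there are $E_{i+1,j}-E_{i+2,j}$ of them. The continuations of each are exactly the descending sequences in columns $>j$ and rows $\le i$, and there are $D_{i,j+1}$ of those. Multiplying gives (3). □

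## References

[1] S. Dasgupta. Analysis of a greedy active learning strategy. In *Advances in Neural Information Processing Systems (NIPS)*, pages 337–344, 2004.

[2] M. Dyer and H. Müller. Counting independent sets in cocomparability graphs. arXiv:1808.09853, 2018.

[3] S. Felsner and M. Massow. Linear extension diameter of downset lattices of 2-dimensional posets. arXiv:0907.1793, 2009.

[4] N. Linial and M. Saks. Every poset has a central element. *Journal of Combinatorial Theory, Series A*, 40:195–210, 1985.

[5] J. Provan and M. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM Journal on Computing*, 12(4):777–788, 1983.

[6] L. Rabiner. A tutorial on hidden Markov models and selected applications in speech recognition. *Proceedings of the IEEE*, 77(2):257–286, 1989.

[7] P. Soons and A. Feelders. Exploiting monotonicity constraints in active learning for ordinal classification. Technical Report UU-CS-2014-001, Utrecht University, 2014.

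[8] G. Steiner. Single machine scheduling with precedence constraints of dimension 2. *Mathematics of Operations Research*, 9(2):248–259, 1984.

[9] G. Steiner. Searching in 2-dimensional partial orders. *Journal of Algorithms*, 8(1):95–105, 1987.
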